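# Variable selection for high dimensional partially linear varying coefficient errors-in-variables models with unknown error covariance and heteroscedastic covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the oracle property in partially linear varying coefficient models whose $p$ linear covariates carry additive errors. For $d\le p$ of the covariates the error covariance is unknown, and there are no replicates or external instruments. Identification comes from an eigenvalue condition on how the conditional covariance of the covariates changes with the index variable. Put $N=n^2/(n+d)$.

For sub-Gaussian data, Lipschitz nuisance functions and an $s$-sparse coefficient vector of bounded norm, a polynomial time procedure selects the true model when $s\log(2s)\log(pn)\le cN$ and the signals exceed $C\sqrt{\log(pn)/N}$. This signal condition is minimax sharp up to a constant when $\log p\asymp\log n$. For $d=p$, fixed sparsity and a small fixed signal size, the critical dimension is therefore of order $n^2/\log n$.

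If also the score is nondegenerate, the refitted estimator is root-$n$ asymptotically normal when $(s+d)\log^2n=o(n)$. The same holds when $s\log^2n=o(n)$ and the true submodel itself satisfies the eigenvalue condition. With only $4+\delta$ moments, the oracle property holds when $p^2\log^2n=o(n)$ and the signals dominate $\sqrt{p/n}$. The theorem of Wang and Xue (2019) requires $d=0$ and $p^5=o(n)$.

**Keywords:** High dimensionality, Unknown error covariance, Heteroscedasticity, Oracle property, Minimax lower bound.

**AMS Classification:** 62G05, 62G20, 62J07

## 1. Introduction

Semiparametric regression keeps the effects of interest linear while leaving other effects flexible. A standard example is the partially linear varying coefficient (PLVC) model, in which iid observations satisfy

$$Y_i=X_i^\top\beta^*+Z_i^\top\alpha(T_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i|X_i,Z_i,T_i)=0,\qquad i=1,\dots,n. \tag{1.1}$$

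Here $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ with $q$ fixed, $T_i$ is scalar, and $\alpha$ is unknown. Profile least squares for this model is developed in [7]. In the errors-in-variables version, $X_i$ is seen only through

$$W_i=X_i+U_i, \tag{1.2}$$

where $U_i$ is centered, has covariance $\Sigma_U$, and is independent of $(X_i,Z_i,T_i,\varepsilon_i)$.

Correction for attenuation in this model goes back to [23], and penalized versions of PLVC models with measurement error appear in [25, 6]. Wang and Xue [21] proved the oracle property, in the sense of [8], when $\Sigma_U$ is known and $p^5/n\to0$. They left two problems open: unknown $\Sigma_U$, and $p\gg n$. For linear models with $p\gg n$, estimation, support recovery and inference are treated in [2, 5, 12, 13]. Those methods need $\Sigma_U$ or a separate estimate of it.

Heteroscedasticity can replace such information [11]. The closest work is the causal Dantzig of Rothenhäusler, Bühlmann and Meinshausen [17], extended to continuous environments in [14]. It uses the invariance of covariate–residual inner products across environments, and [17] notes that this invariance survives measurement error. Its normality theory is for fixed dimension. Its high dimensional bounds rest on a sup norm invertibility factor, which can tend to zero in a well identified model (Section 4).

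In this paper we treat both problems of [21] together. Let $D\subseteq\{1,\dots,p\}$ be a given set of size $d$. The rows of $\Sigma_U$ outside $D$ are known, and the block on $D\times D$ is unknown. Thus $d=0$ is the setting of [21], while $d=p$ means that no entry is known. We use the invariance of [17], with $T$ as the environment, and show that the effective sample size for selection is

$$N=\frac{n^2}{n+d}. \tag{1.3}$$

Under a Euclidean eigenvalue condition and the tail and growth conditions of Section 2, we prove a convergence rate and an oracle theorem. We also prove lower bounds within (1.1)–(1.2), which match the signal condition for sub-Gaussian data when $\log p\asymp\log n$. To our knowledge this selection threshold is new even for linear errors-in-variables regression.

Several ingredients are borrowed. The scale $\sqrt d/n$ is familiar from regression with many weak instruments [4, 16]. Estimating instruments on a separate sample is due to [1], and [18] combines it with an $L_1$ penalty for a fixed number of regressors. Our algorithm uses decreasing thresholds [22], growing fresh batches [10] and multistage penalization [24, 9]. For regression without measurement error or selection, [3] obtains normality in dimension $o(n/\log^2n)$ by higher order debiasing.

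Section 2 gives the procedure and the theorems, and Section 3 covers computation and tuning. Section 4 illustrates the identification condition. Section 5 discusses limitations, and Section 6 contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{(k)}=\max_{|J|\le k}\|A_{JJ}\|$. The coordinate vectors are $\iota_j$. Let $S=\mathrm{supp}(\beta^*)$, $s=|S|\ge1$, $\beta_{\min}=\min_{j\in S}|\beta_j^*|$ and $\ell=\log(pn)$. The coordinate projection onto $D$ is $P$, and $\bar P=I-P$. Generic constants $c,C>0$ do not depend on $n,p,d,s$.

## 2. Methods and results

### 2.1. Penalized profile contrast estimator

Put $\Upsilon(t)=\mathrm E(ZZ^\top|T=t)$, $\Psi(t)=\mathrm E(XZ^\top|T=t)$ and

$$\Omega(t)=\mathrm E(XX^\top|T=t)-\Psi(t)\Upsilon^{-1}(t)\Psi(t)^\top,\qquad \Sigma_1=\mathrm E\,\Omega(T).$$

For $\tilde W=W-\Psi(T)\Upsilon^{-1}(T)Z$, the model gives

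$$\mathrm E[\tilde W(Y-W^\top b)\,|\,T=t]=\Omega(t)(\beta^*-b)-\Sigma_Ub.$$

The last term does not depend on $t$, so contrasts in $t$ remove it. The procedure below uses constants $K,M,m,\eta$ and $\theta\in(0,1)$, which are specified in Section 3.2.

**Profiling.** A *batch of type* $(B,m)$ consists of $KBm$ observations with prespecified indices. Sort it by $T$ and cut it into $K$ consecutive *strata*, each made of $B$ consecutive *blocks* of $m$ observations. In a block with data $\boldsymbol Y,\boldsymbol W,\boldsymbol Z$, let $\Pi$ be the projection onto the column space of $\boldsymbol Z$, and put $Q=(I-\Pi)/\mathrm{tr}(I-\Pi)$.

Given an integer $L\ge1$, take disjoint batches $l=0,\dots,L$ of types $(B_l,m)$, where

$$B_0=B=\lfloor n/(4Km)\rfloor,\qquad B_l=\lceil B\{(1-\theta)\theta^{L-l}+1/L\}\rceil\quad(l\ge1). \tag{2.1}$$

They fit in the sample when $L\le B$. Let $\hat V_{lk}$ and $\hat y_{lk}$ be the averages of $\boldsymbol W^\top Q\boldsymbol W$ and $\boldsymbol W^\top Q\boldsymbol Y$ over the blocks in stratum $k$ of batch $l$. Define

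$$\hat F_k=\bar P+MP\Big(\hat V_{0k}-\frac1K\sum_{k'=1}^K\hat V_{0k'}\Big),\qquad g_l(b)=\frac1K\sum_{k=1}^K\hat F_k^\top(\hat y_{lk}-\hat V_{lk}b)+\bar P\Sigma_Ub. \tag{2.2}$$

Only the known rows of $\Sigma_U$ enter (2.2).

**Selection.** Let $\lambda_l=\lambda\theta^{l-L}$. For $A\subseteq\{1,\dots,p\}$, start from $b_0=0$ and compute

$$b_l=\arg\min_b\Big\{\frac1{2\eta}\|b-b_{l-1}-\eta g_l(b_{l-1})\|^2+\lambda_l\sum_{j\notin A}|b_j|\Big\},\qquad l=1,\dots,L. \tag{2.3}$$

Write $b(A)=b_L$, $\gamma=1/(1-\theta)$ and $\tau=(1+2\gamma\eta)\lambda$. Starting from $A=\emptyset$, apply the update

$$A\leftarrow\{j:|b(A)_j|>\tau\} \tag{2.4}$$

$\lceil\log_2p\rceil+1$ times, always with the same batches. Call the result $\hat S$.

**Refitting.** Fix in advance a set $D_0\subseteq D$ of auxiliary covariates and an integer $\omega=\omega_n\ge2$. Delete all covariates outside $\hat S\cup D_0$.

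Repeat (2.1)–(2.2) on the first $\lfloor n/\omega\rfloor$ observations, with block length $\omega^2$ and $L'=\lceil C_2\log n\rceil$ in place of $m$ and $L$. Run (2.3) without penalty, restricted to vectors supported on $\hat S$, and call the output $\tilde b$. Put

$$\check H=\Big(\frac1K\sum_k\hat F_k^\top\hat V_{0k}-\bar P\Sigma_U\Big)_{\hat S\hat S}.$$

From the remaining observations form one batch of type $(\lfloor n^{1/3}\rfloor,m_*)$, with $m_*$ as large as possible. Let $g_*$ be its function (2.2), formed with the same $\hat F_k$. The final estimator vanishes outside $\hat S$ and satisfies

$$\hat\beta_{\hat S}=\tilde b_{\hat S}+\check H^{-1}g_*(\tilde b)_{\hat S}. \tag{2.5}$$

The correction is omitted if $\check H$ is singular.

### 2.2. Asymptotic properties

Let $e=\varepsilon-U^\top\beta^*$ and $\psi=\tilde We+\Sigma_U\beta^*$, so that $\mathrm E(\psi|T)=0$. Define

$$\Gamma=\mathrm E[\{\Omega(T)-\Sigma_1\}P\{\Omega(T)-\Sigma_1\}].$$

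All bounds in the following conditions are uniform in $n$ and $t$.

**(C1)** $T$ is uniform on $[0,1]$.

**(C2)** $\Upsilon(t)\succeq cI_q$. The functions $\Upsilon$, $\Psi$, $\mathrm E(XX^\top|T=\cdot)$ and $\alpha$ are Lipschitz in $\|\cdot\|$.

**(C3)** $\|\beta^*\|\le n^C$. Given $T=t$, the variables $\|Z\|$, $e$, $v^\top X$ and $v^\top U$, for all unit $v$, have either **(a)** bounded sub-Gaussian norms, or **(b)** bounded moments of a fixed order $2\kappa>4$.

**(C4)** $\max\{v^\top\bar P\Sigma_1v,\ v^\top\Gamma v\}\ge c_0>0$ for every unit $v$.

**(C5)** In the submodel with covariates $S\cup D_0$, the inequality in (C4) holds for unit $v$ supported on $S$.

**(P1)** $L=O(\log n)$ and $\lambda\theta^{-L}\ge C_1\|\beta^*\|$.

**(P2)** Under (C3a), $\lambda\ge C_1\sqrt{\ell/N}$ and $C_1sL\ell\le N$. Under (C3b), $\sqrt{n/p}\,\lambda\to\infty$ and $p^2\log^2n/n\to0$.

The procedure uses only the ranks of the $T_i$, so (C1) covers any density bounded away from zero on a compact interval. Condition (C3) bounds the total noise $e$, and hence $\beta^{*\top}\Sigma_U\beta^*$.

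For $d=0$, (C4) is the lower eigenvalue bound on $\Sigma_1$ assumed in [21]. For $d=p$ it reads $\Gamma\succeq c_0I$, and Section 4 shows that $\beta^*$ need not be identified if $\Gamma$ is singular. Condition (C5) says that the refitted submodel is identified. It follows from (C4) when $D_0=D$.

**2.1. Theorem.** *(Convergence rate) Under (C1)–(C4) and (P1)–(P2), with probability tending to one,*

$$\|b(\emptyset)-\beta^*\|\le(1+\gamma\eta)\sqrt s\,\lambda .$$

To describe the limit distribution, put

$$\Omega_k=K\int_{(k-1)/K}^{k/K}\Omega(t)\,dt,\qquad F_k=\bar P+MP(\Omega_k-\Sigma_1),\qquad H=\frac1K\sum_kF_k^\top\Omega_k .$$

Let $H_I=H_{SS}$ and $\Sigma_{2I}=\mathrm{Cov}\{(F_{\lceil KT\rceil}^\top\psi)_S\}$, both computed in the submodel with covariates $S\cup D_0$. With $s^+=|S\cup D_0|$, set $\chi_n=s^+\log^2n/n$ under (C3a) and $\chi_n=(s^+)^2\log^2n/n$ under (C3b).

**2.2. Theorem.** *(Oracle property) Assume (C1)–(C4), (P1)–(P2) and $\beta_{\min}\ge2\tau$.*

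*(i) (Sparsity) $\Pr(\hat S=S)\to1$.*

*(ii) (Asymptotic normality) Assume also (C5), $\Sigma_{2I}\succeq cI$ and $\chi_n\to0$. Choose $\omega\to\infty$ with $\omega^6\chi_n\to0$. Let $A_n$ be deterministic, with $s$ columns, a fixed number of rows and $A_nA_n^\top\to G$. Then*

$$\sqrt n\,A_n\Sigma_{2I}^{-1/2}H_I(\hat\beta_S-\beta_S^*)\xrightarrow{D}N(0,G).$$

The condition on $\Sigma_{2I}$ holds if $\mathrm E(\varepsilon^2|X,Z,T)\ge c$. Indeed, $\tilde W\varepsilon$ is conditionally uncorrelated with the rest of $\psi$, so $\mathrm{Cov}(\psi|T)\succeq c\,\Omega(T)$. The Cauchy–Schwarz inequality and (3.1) below then give $c_0^2\le(v^\top H_Iv)^2\le Cv^\top\Sigma_{2I}v$ for unit $v$.

When $d=0$ we have $F_k=I$ and $H_I=(\Sigma_1)_{SS}$. Our estimator then has the same limit as the SCAD estimator in [21, Theorem 2.2]. Case (C3b) keeps the signal condition of that theorem, replaces $p^5=o(n)$ by $p^2\log^2n=o(n)$, and permits any $d$ under (C4). Case (C3a) permits $p\gg n$ and $d\gg n$.

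We next show that the dependence on $d$ cannot be avoided. For given $p$, $D$ and $s\ge2$, let $\mathcal P$ be the class of models with $\|\beta^*\|\le2$ and at most $s$ nonzero coefficients that satisfy (C1), (C2), (C3a) and (C4). The constants in these conditions are fixed, with upper bounds large enough and lower bounds small enough.

**2.3. Theorem.** *(Lower bounds) There are constants $c,d_*>0$ with the following property. Let $0<\mu\le1/4$ and $p\ge d_*$, and in (ii)–(iv) let $d\ge d_*$. For any procedure based on the data and $\bar P\Sigma_U$, each event below has probability at least $1/4$ under some model in $\mathcal P$ of the stated kind.*

*(i) $\hat S\ne S$, in a model with $\beta_{\min}\ge\mu$, provided that*

$$\mu^2\le c\Big(\frac{\log p}{n}+\frac{d\log d}{n^2}\Big).$$

*(ii) $\|\hat\beta-\beta^*\|^2\ge c\min\{1,\ sd\log(d/s)/n^2\}$, provided that $s\le d/200$.*

*(iii) $\|\hat\beta-\beta^*\|_\infty\ge c\min\{1,\sqrt d/n\}$, even if the procedure is told $S$.*

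*(iv) $\hat S\neq S$, in a model with $\beta_{\min}\ge\mu$ that also satisfies (C5) with $D_0=\emptyset$, provided that $\mu\le c\sqrt d/n$.*

To compare the bounds on $\mathcal P$, take $\lambda=C_1\sqrt{\ell/N}$ and the least $L\ge1$ with $\lambda\theta^{-L}\ge2C_1$. Then $L\le C\log(2+N/\ell)$, so (P2) holds if $s\log(2s)\ell\le cN$.

Suppose that $\log p\asymp\log n$, or that $d\le n\le p$. In this sparsity range, Theorems 2.2(i) and 2.3(i) show that the smallest signal allowing uniformly consistent selection has exact order

$$\Big(\frac{\log p}{n}+\frac{d\log d}{n^2}\Big)^{1/2}.$$

Thus an unknown block of size up to $n$ costs only a constant factor. If $d=p$, and $s$ and $\mu$ are fixed, uniformly consistent selection is possible for $p\le cn^2/\log n$ and impossible for $p\ge Cn^2/\log n$.

Part (iii) shows that root-$n$ estimation needs an assumption beyond (C4) when $d\gg n$. Part (iv) shows that selection can fail at $d\asymp n^2$ even when an oracle could estimate at the root-$n$ rate.

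## 3. Issues in practical implementation

### 3.1. Computational algorithm

Step 1. Sort each batch and regress $\boldsymbol W$ and $\boldsymbol Y$ on $\boldsymbol Z$ within each block.

Step 2. Iterate (2.4). Each step of (2.3) soft-thresholds the coordinates outside $A$ at level $\eta\lambda_l$.

Step 3. Compute the refit (2.5).

One evaluation of $g_l$ takes $O(np+p^2)$ operations, and Step 2 uses $O(L\log(2p))$ evaluations. No consistent initial estimate is required, and the theorems concern the actual output of the algorithm.

### 3.2. Tuning parameters selection

Let $\Lambda\ge\sup_t\|\Omega(t)\|$ and $\Gamma_K=K^{-1}\sum_k(\Omega_k-\Sigma_1)P(\Omega_k-\Sigma_1)$. Then $H=\bar P\Sigma_1+M\Gamma_K$.

The difference $\Gamma-\Gamma_K$ is the within-stratum part of $\Gamma$, so its norm is at most $C/K^2$. Choose $K$ to make this at most $c_0/2$, and set

$$M=2+2\Lambda/c_0,\qquad \eta=c_0/(\Lambda+M\Lambda^2)^2,\qquad \rho=1-\eta c_0/4,\qquad\theta=\sqrt\rho .$$

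Either alternative in (C4) gives $v^\top Hv\ge c_0$ for unit $v$. Since $\|H\|\le\Lambda+M\Lambda^2$, expanding $\|(I-\eta H)v\|^2$ yields

$$v^\top Hv\ge c_0\|v\|^2,\qquad\|I-\eta H\|\le1-\eta c_0/2. \tag{3.1}$$

Under (C5), the same holds for $H_I$.

Finally, take $m\ge2q$ and then $C_1\ge1$ to be sufficiently large constants. Take $C_2$ so that $\rho^{L'}\|\beta^*\|\le1/n$. All these choices depend only on $q$ and the constants in the conditions.

## 4. Examples

In each example $d=p$.

**Changing scale.** Let $\Omega(t)=\sigma^2(t)\Omega_0$, where $\sigma^2$ is a fixed nonconstant Lipschitz function and $cI\preceq\Omega_0\preceq CI$. Then $\Gamma=\mathrm{Var}\{\sigma^2(T)\}\Omega_0^2$. Conditions (C4) and (C5) hold for every $S$ with $D_0=\emptyset$.

**Diffuse changes.** Let $\Omega(t)=2I+(2t-1)O$, where $O$ is symmetric and orthogonal with entries $\pm p^{-1/2}$. Then $\Gamma=I/3$, so (C4) holds. However, $\|\{\Omega(t)-\Omega(t')\}\iota_j\|_\infty\le2/\sqrt p$. Error bounds obtained by dividing $\sqrt{\log p/n}$ by a sup norm invertibility factor are therefore uninformative for $p\ge n$.

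**Singular $\Gamma$.** Let $X$ given $(Z,T)$ be $N(\Psi\Upsilon^{-1}Z,\Omega(T))$, with $\Omega(t)\succeq cI$. Let $U$ and $\varepsilon$ be nondegenerate Gaussian and independent of $(X,Z,T)$, and let $\beta^*\ne0$. Suppose $\Gamma v=0$ for some $v\neq0$, so that $\Omega(t)v=\Sigma_1v$ for all $t$.

For small $h$, put $\beta'=\beta^*+hv$ and choose a symmetric $\Delta=O(h)$ with $\Delta\beta'=-h\Sigma_1v$. Then

$$(\Omega+\Delta)\beta'=\Omega\beta^*,\qquad\beta'^\top(\Omega+\Delta)\beta'=\beta^{*\top}\Omega\beta^*+hv^\top\Sigma_1\beta^*.$$

Replace $(\beta^*,\Omega,\Sigma_U,\alpha,\mathrm{Var}\,\varepsilon)$ by

$$(\beta',\ \Omega+\Delta,\ \Sigma_U-\Delta,\ \alpha-h\Upsilon^{-1}\Psi^\top v,\ \mathrm{Var}\,\varepsilon-hv^\top\Sigma_1\beta^*).$$

The Gaussian law of $(W,Y)$ given $(Z,T)$ is unchanged, so $\beta^*$ is not identified without further restrictions.

## 5. Discussion

When the covariance of the covariates varies enough with $T$, the oracle property does not require $\Sigma_U$. In the sub-Gaussian case, the worst-case price for selection is the replacement of $n$ by $n^2/(n+d)$.

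Some gaps remain:

- If $d>n$ and $p$ is superpolynomial, the upper bound has $d\log p$ where the lower bound has $d\log d$.
- On the smaller class satisfying (C5) with $D_0=\emptyset$, the lower bound has no logarithm.
- We do not know whether the factor $\log(2s)$ in the sparsity condition is needed.

We do not claim efficiency for the contrast weights. The tuning uses the constants in the conditions. Data-driven tuning, standard errors and finite sample performance are not studied here.

## 6. Proofs

We use three standard facts; see [20] for the first two.

- *Bernstein's inequality.* An average of $B$ independent centered variables with bounded sub-exponential norms exceeds $C(\sqrt{x/B}+x/B)$ in absolute value with probability at most $2e^{-x}$. Its $L_r$ norm is at most $C\sqrt{r/B}$ for $2\le r\le B$.
- *Nets.* The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a bilinear form is at most twice its maximum absolute value over pairs of net points.
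- *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.* The Kolmogorov distance $\mathcal D$ of $k$ uniform observations from the uniform law satisfies $\Pr(\mathcal D>x)\le2e^{-2kx^2}$.

Write $\mathrm E_T$ for expectation given all the $T_i$. Under this conditioning the observations are independent and the blocks are fixed. Put

$$\hat\Omega_{lk}=\hat V_{lk}-\Sigma_U,\qquad\tilde\Omega_{lk}=\mathrm E_T\hat\Omega_{lk},\qquad\hat\psi_{lk}=\hat y_{lk}-\hat\Omega_{lk}\beta^*,$$

$$\hat H_l=\frac1K\sum_k\hat F_k^\top\hat\Omega_{lk},\qquad\tilde H_l=\frac1K\sum_k\hat F_k^\top\tilde\Omega_{lk}.$$

Since $K^{-1}\sum_k\hat F_k=\bar P$, we have exactly

$$g_l(b)=\frac1K\sum_k\hat F_k^\top\hat\psi_{lk}-\hat H_l(b-\beta^*). \tag{6.1}$$

Conditions (C1)–(C3) are assumed in the lemmas. The constants in them do not depend on $m$.

**6.1. Lemma.** *Consider a block of $m\ge2q$ observations whose $T_i$ have range $h$. Put $\hat\Omega=\boldsymbol W^\top Q\boldsymbol W-\Sigma_U$ and $\hat\psi=\boldsymbol W^\top Q\boldsymbol Y-\hat\Omega\beta^*$. Let $u,v$ be unit vectors.*

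*(i) Given the $T_i$, the variables $u^\top\hat\Omega v$ and $u^\top\hat\psi$ have bounded second moments. Under (C3a) they have bounded sub-exponential norms.*

*(ii) $\|\mathrm E_T\hat\psi\|\le Ch$.*

*(iii) With sums over the block,*

$$\mathrm E_T\Big|u^\top\Big\{\hat\Omega-\frac1m\sum_i(\tilde W_i\tilde W_i^\top-\Sigma_U)\Big\}v\Big|+\mathrm E_T\Big|u^\top\Big\{\hat\psi-\frac1m\sum_i\psi_i\Big\}\Big|\le C(m^{-1}+h^2).$$

*Proof.* The functions $\Psi\Upsilon^{-1}$ and $\alpha$ are Lipschitz. Freezing them at one point of the block writes each of $\boldsymbol Wu$, $\boldsymbol Wv$ and $\boldsymbol Y-\boldsymbol W\beta^*$ as $x+\boldsymbol Za+w$. Here $x_i$ is $u^\top\tilde W_i$, $v^\top\tilde W_i$ or $e_i$, respectively, and $w_i=Z_i^\top a_i$. The vectors $a_i$ depend only on the index values and satisfy $\|a_i\|\le Ch$. In each case $\mathrm E_T(Z_ix_i)=0$ and $\mathrm E_Tx_i^4\le C$.

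We have $Q\boldsymbol Z=0$ and $\|Q\|\le2/m$. Hence, for two such vectors,

$$|(x+w)^\top Q(x'+w')|\le(\|x+w\|^2+\|x'+w'\|^2)/m.$$

This proves (i), because $\Sigma_U$ and $\Sigma_U\beta^*=-\mathrm E(Ue)$ are bounded.

The matrix $Q$ depends only on $\boldsymbol Z$ and has trace one, so $\mathrm E_T(\boldsymbol W^\top Q\boldsymbol e)=-\Sigma_U\beta^*$. Thus $\mathrm E_T\hat\psi=\mathrm E_T(\boldsymbol W^\top Qw)$, with $w$ the remainder for $\boldsymbol Y-\boldsymbol W\beta^*$. Applying the Cauchy–Schwarz inequality in each direction $u$ gives (ii).

For (iii), we first show that $\mathrm E_T\|\Pi x\|^2\le C$. Truncate $\|Z_i\|$ at a large constant and apply Hoeffding's inequality to the $q^2$ entries. This gives $\boldsymbol Z^\top\boldsymbol Z\succeq cmI$ outside an event of conditional probability at most $Ce^{-cm}$. Outside that event, $\|\Pi x\|^2\le C\|\boldsymbol Z^\top x\|^2/m$, which has bounded mean. The event itself contributes at most $Cme^{-cm/2}$, by the Cauchy–Schwarz inequality.

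Next, $\mathrm E_T\|w\|^2\le Cmh^2$. Also $\mathrm E_T|x^\top w'|\le Ch\sqrt m$, since its summands are independent and centered. Expanding the product therefore gives

$$\mathrm E_T|(x+w)^\top(I-\Pi)(x'+w')-x^\top x'|\le C(1+h\sqrt m+mh^2)\le C(1+mh^2).$$

Divide by $\mathrm{tr}(I-\Pi)\in[m-q,m]$ and use $\mathrm E_T|x^\top x'|\le Cm$ to obtain (iii). □

**6.2. Lemma.** *Let $\bar s\ge s$ and $\nu^2=1+d/B$. Let $\vartheta\le1$ satisfy $\vartheta^2\ge\bar sL\ell\nu^2/B$ under (C3a), or $p^2L^2/B=o(\vartheta^2)$ under (C3b). On an event $\mathcal G$ with probability tending to one, for all $k$ and $1\le l\le L$,*

$$\|\hat F_ku\|\le C\nu\|u\|\quad\text{for all }\bar s\text{-sparse }u, \tag{6.2}$$

$$\|\hat\Omega_{0k}-\Omega_k\|_{(\bar s)}+\|\tilde H_l-H\|_{(\bar s)}+\|\hat H_l-H\|_{(\bar s)}\le C(\vartheta+1/m), \tag{6.3}$$

*and $\|g_l(\beta^*)_S\|\le C$.*

*Proof.* We have $B_l\ge B/L$, and the block ranges in a batch sum to at most one. Lemma 6.1 gives

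$$\|\mathrm E_T\hat\psi_{lk}\|\le C/B_l,\qquad\|\tilde\Omega_{lk}-\Omega_k\|\le C(1/m+1/B_l+\mathcal D_l), \tag{6.4}$$

where $\mathcal D_l$ is the Kolmogorov distance for batch $l$. Here we used that $\Omega$ is Lipschitz and that the empirical quantile function is within $\mathcal D_l$ of the identity.

By the DKW inequality, $\Pr(\max_l\mathcal D_l>\vartheta)\le2(L+1)e^{-2B\vartheta^2/L}\to0$. Consequently, with probability tending to one, all $\|\tilde\Omega_{lk}-\Omega_k\|$ and $\|\mathrm E_T\tilde H_l-H\|$ are at most $C(\vartheta+1/m)$.

Under (C3b), Lemma 6.1(i) and (6.4) give

$$\mathrm E_T\sum_{l,k}\big(\|\hat\Omega_{lk}-\tilde\Omega_{lk}\|_F^2+\|\hat\psi_{lk}\|^2\big)\le Cp^2L^2/B=o(\vartheta^2).$$

All the assertions then follow from Markov's inequality.

Under (C3a), take nets on all coordinate subspaces of dimension $\min(\bar s,p)$. There are at most $(81p)^{\bar s}$ pairs of points from a common net. Bernstein's inequality with $x=C\bar s\ell$ allows a union bound over these pairs and over $l,k$. It gives $\|\hat\Omega_{0k}-\tilde\Omega_{0k}\|_{(\bar s)}\le C\vartheta$, and hence $\|\hat V_{0k}\|_{(\bar s)}\le C$.

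A net on $\mathbb R^D$, with $x=C(d+\ell)$, likewise gives $\|P\hat V_{0k}P\|\le C\nu^2$. Since $\hat V_{0k}$ is positive semidefinite,

$$\|P\hat V_{0k}u\|^2\le\|P\hat V_{0k}P\|\;u^\top\hat V_{0k}u .$$

This proves (6.2).

The form $u^\top(\tilde H_l-\mathrm E_T\tilde H_l)v$ is a bounded linear combination of the terms $u^\top(\hat\Omega_{0k'}-\tilde\Omega_{0k'})P\tilde\Omega_{lk}v$. Given the $T_i$, the vector $P\tilde\Omega_{lk}v$ is fixed and bounded. The same union bound gives $\|\tilde H_l-\mathrm E_T\tilde H_l\|_{(\bar s)}\le C\vartheta$.

Finally, condition also on batch $0$ and use (6.2). Apply the union bound to $(\hat F_ku)^\top(\hat\Omega_{lk}-\tilde\Omega_{lk})v$ and to $(\hat F_ku)^\top(\hat\psi_{lk}-\mathrm E_T\hat\psi_{lk})$. With (6.4), this yields

$$\|\hat H_l-\tilde H_l\|_{(\bar s)}+\|g_l(\beta^*)_S\|\le C\nu\sqrt{\bar s\ell/B_l}\le C\vartheta.\qquad\square$$

Define the *oracle recursion* by $b_0^o=0$ and $(b_l^o)_S=(b_{l-1}^o)_S+\eta g_l(b_{l-1}^o)_S$, with all other coordinates zero. Put $\delta_l=b_l^o-\beta^*$, $R=\|\beta^*\|$ and

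$$\xi_l=g_l(b_{l-1}^o)+\tilde H_l\delta_{l-1}.$$

Let $\mathcal F_l$ be generated by all the $T_i$ and batches $0,\dots,l$.

**6.3. Lemma.** *In Lemma 6.2, suppose that the right side of (6.3) is at most $c_0/4$ and that $H_{SS}$ satisfies (3.1). Let $r=2$; under (C3a), $r=\ell$ is also allowed. Then $\delta_l=\delta_l'+\zeta_l$, with both terms supported on $S$ and $\|\delta_l'\|\le\rho^lR$ on $\mathcal G$. Moreover,*

$$\|u^\top\xi_l1_{\mathcal G}\|_{L_r}+\|u^\top\zeta_l1_{\mathcal G}\|_{L_r}\le C\epsilon_l,\qquad\epsilon_l=\nu\sqrt{r/B}\,\{\theta^{(l-L)/2}+l\rho^lR\sqrt L\},$$

*for every $\mathcal F_0$-measurable, $\bar s$-sparse $u$ with $\|u\|\le1$ on $\mathcal G$.*

*Proof.* On $\mathcal G$, both $(I-\eta\hat H_l)_{SS}$ and $\Phi_l=(I-\eta\tilde H_l)_{SS}$ have norm at most $\rho$. By (6.1), $\|\delta_l\|\le\rho\|\delta_{l-1}\|+C$, so $\|\delta_l\|\le\rho^lR+C$ on $\mathcal G$. Also,

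$$\xi_l=\frac1K\sum_k\hat F_k^\top\{\hat\psi_{lk}-(\hat\Omega_{lk}-\tilde\Omega_{lk})\delta_{l-1}\}.$$

Enlarge $\mathcal G$ to the $\mathcal F_{l-1}$-measurable event on which (6.2), $\|u\|\le1$ and the bound on $\|\delta_{l-1}\|$ hold. Condition on $\mathcal F_{l-1}$. Lemma 6.1(i) and (6.4), with Bernstein's inequality or a variance calculation, give

$$\|u^\top\xi_l1_{\mathcal G}\|_{L_r}\le C\nu(1+\rho^lR)\sqrt{r/B_l}\le C\nu\sqrt{r/B}\,\{\theta^{(l-L)/2}+\rho^lR\sqrt L\}. \tag{6.5}$$

The second inequality uses the two lower bounds on $B_l$ in (2.1).

On $S$ we have $\delta_l=\Phi_l\delta_{l-1}+\eta(\xi_l)_S$. We therefore take

$$\delta_l'=\Phi_l\cdots\Phi_1\delta_0,\qquad\zeta_l=\eta\sum_{i=1}^l\Phi_l\cdots\Phi_{i+1}(\xi_i)_S .$$

Every $\Phi_i$ is $\mathcal F_0$-measurable. Hence (6.5) applies to the $i$th summand of $u^\top\zeta_l$, with an extra factor $\rho^{l-i}$. Minkowski's inequality and $\rho=\theta^2$ finish the proof. □

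**6.4. Lemma.** *Let $\bar s\ge(4+8\gamma^2)s$. Suppose that, for $1\le l\le L$,*

$$\|I-\eta\hat H_l\|_{(\bar s)}\le\rho,\qquad\max_{j\notin S}|g_l(b_{l-1}^o)_j|\le\lambda_l/2 .$$

*Then every $A$ with $a=|A\triangle S|\le s$ satisfies $\|b(A)-b_L^o\|\le\gamma\eta\lambda\sqrt a$.*

*Proof.* Let $\mathcal T_l^A$ soft-threshold the coordinates outside $A$ at level $\eta\lambda_l$. Put $x_l=b_{l-1}+\eta g_l(b_{l-1})$, and define $x_l^o$ likewise from $b^o_{l-1}$. Then $b_l=\mathcal T_l^Ax_l$, and the second hypothesis gives $b_l^o=\mathcal T_l^Sx_l^o$.

We prove by induction that

$$\|b_l-b_l^o\|\le\gamma\eta\lambda_l\sqrt a,\qquad|\mathrm{supp}(b_l)\setminus(A\cup S)|\le4\gamma^2a. \tag{6.6}$$

This is clear for $l=0$. If it holds for $l-1$, then $b_{l-1}-b_{l-1}^o$ is $(2+4\gamma^2)s$-sparse. We have $x_l-x_l^o=(I-\eta\hat H_l)(b_{l-1}-b_{l-1}^o)$ and $\rho\lambda_{l-1}=\theta\lambda_l$. Hence

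$$\|(x_l-x_l^o)_J\|\le\theta\gamma\eta\lambda_l\sqrt a\qquad\text{whenever }|J|\le(2+4\gamma^2)s. \tag{6.7}$$

Each $j\in\mathrm{supp}(b_l)\setminus(A\cup S)$ has $|(x_l-x_l^o)_j|>\eta\lambda_l/2$. A set of $\lfloor4\gamma^2a\rfloor+1$ such indices would contradict (6.7). This proves the second part of (6.6).

Now take $J=A\cup S\cup\mathrm{supp}(b_l)$. Soft thresholding is coordinatewise nonexpansive. The maps $\mathcal T_l^A$ and $\mathcal T_l^S$ differ in $a$ coordinates, by at most $\eta\lambda_l$ in each. Thus

$$\|b_l-b_l^o\|\le(\theta\gamma+1)\eta\lambda_l\sqrt a=\gamma\eta\lambda_l\sqrt a.\qquad\square$$

**Proof of Theorem 2.1.** Take $\bar s=\lceil(4+8\gamma^2)s\rceil$. Fix $\vartheta$ small and $m$ large so that the right side of (6.3) is at most $c_0/4$. Since $B/\nu^2\asymp N$, condition (P2) makes Lemma 6.2 applicable when $C_1$ is large. By (3.1), the first hypothesis of Lemma 6.4 holds on $\mathcal G$.

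For $j\notin S$, write

$$g_l(b_{l-1}^o)_j=\{\xi_{lj}-(\tilde H_l)_{jS}\zeta_{l-1}\}-(\tilde H_l)_{jS}\delta'_{l-1}. \tag{6.8}$$

The row $(\tilde H_l)_{jS}$ is $\mathcal F_0$-measurable and bounded on $\mathcal G$. Condition (P1) gives $\lambda_l\ge C_1\theta^lR$. For large $C_1$, the last term of (6.8) is therefore at most $\lambda_l/4$ in absolute value, and $\|\delta_L'\|\le\lambda/4$.

By Lemma 6.3, the term in braces, multiplied by $1_{\mathcal G}$, has $L_r$ norm at most $C\epsilon_l$. The same holds for each coordinate of $\zeta_L$, with $l=L$. Moreover,

$$\epsilon_l/\lambda_l\le C\big\{\theta^{(L-l)/2}\lambda^{-1}\sqrt{r/N}+l\theta^l\sqrt{rL/N}\big\}.$$

By Markov's inequality, the probability that $\mathcal G$ occurs and one of these variables exceeds its $\lambda_l/4$ is at most $2p\sum_l(C\epsilon_l/\lambda_l)^r$.

Under (C3a), take $r=\ell$. For large $C_1$ this bound is at most $2pLe^{-2\ell}\to0$. Under (C3b), take $r=2$ and note that $N\asymp n$. The bound is then $O\{p/(n\lambda^2)+pL/n\}\to0$.

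Hence, with probability tending to one, Lemma 6.4 applies and

$$\|b_L^o-\beta^*\|_\infty\le\lambda. \tag{6.9}$$

Taking $A=\emptyset$ and using the triangle inequality completes the proof. □

**Proof of Theorem 2.2.** Work on the event just obtained. Suppose $|A\triangle S|\le s$, and let $A'$ be the update (2.4). By (6.9) and $\beta_{\min}\ge2\tau$, every $j\in A'\triangle S$ satisfies

$$|b(A)_j-(b_L^o)_j|\ge\tau-\lambda=2\gamma\eta\lambda .$$

Lemma 6.4 holds for all such $A$ simultaneously, so $|A'\triangle S|\le|A\triangle S|/4$. The iteration starts with $|A\triangle S|=s\le p$. It therefore reaches $S$ within the allotted rounds and stays there. This proves (i).

For (ii), part (i) allows us to replace $\hat S$ by the deterministic set $S$. All quantities now refer to the refit in the submodel, which inherits (C1)–(C3).

*The pilot estimator.* Here $p=s^+$, $B\asymp n/\omega^3$, $m=\omega^2$ and $\nu\le C$. Both $L'$ and $\ell$ are $O(\log n)$. Since $\omega^6\chi_n\to0$, we can choose $\vartheta$ with $\omega^3\chi_n=o(\vartheta^2)$ and $\vartheta=o(\omega^{-3/2})$.

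Put $\bar H=(K^{-1}\sum_k\hat F_k^\top\Omega_k)_{SS}$. Lemma 6.2 with $\bar s=s^+$ gives

$$\max_k\|\hat F_k-F_k\|+\|\check H-H_I\|+\|\bar H-H_I\|=o_P(\omega^{-3/2}). \tag{6.10}$$

By (C5) and (3.1), $\|\check H^{-1}\|=O_P(1)$.

Let $\delta=(\tilde b-\beta^*)_S$. Lemma 6.3 with $r=2$ and $\rho^{L'}R\le1/n$ gives, for every $\mathcal F_0$-measurable unit $u$,

$$u^\top\delta=O_P(\omega^{3/2}n^{-1/2}),\qquad\|\delta\|^2=O_P(s\omega^3/n)=o_P(1). \tag{6.11}$$

The second bound follows by summing the coordinatewise second moments on $\mathcal G$.

*The final batch.* This batch is independent of the pilot sample. It has $n_*\sim n$ observations and block length $m_*\asymp n^{2/3}$. A block range has a beta distribution with $\mathrm Eh^2\le(m_*/n_*)^2$.

Let $k(i)$ be the stratum of observation $i$. For deterministic unit $u,v$, Lemma 6.1(iii), a conditional variance bound and the DKW inequality give

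$$\mathrm E\Big|u^\top\hat\psi_{*k}-\frac K{n_*}\sum_{k(i)=k}u^\top\psi_i\Big|\le Cn^{-2/3},\qquad\mathrm E|u^\top\hat\psi_{*k}|+\mathrm E|u^\top(\hat\Omega_{*k}-\Omega_k)v|\le Cn^{-1/2}. \tag{6.12}$$

*Linearization.* By (2.5) and (6.1), for any bounded deterministic $a\in\mathbb R^s$,

$$a^\top(\hat\beta_S-\beta_S^*)=a^\top\check H^{-1}g_*(\beta^*)_S+a^\top\check H^{-1}(\check H-\bar H)\delta-a^\top\check H^{-1}\{(\hat H_*)_{SS}-\bar H\}\delta .$$

The second term is $o_P(n^{-1/2})$ by (6.10)–(6.11), because $\check H$ and $\bar H$ are $\mathcal F_0$-measurable. Conditioning on the pilot sample and using (6.12), the third term is $O_P(\|\delta\|n^{-1/2})=o_P(n^{-1/2})$.

The same conditioning lets us replace $\check H$ and $\hat F_k$ by $H_I$ and $F_k$ in the first term. Hence

$$a^\top(\hat\beta_S-\beta_S^*)=\frac1{n_*}\sum_ia^\top H_I^{-1}(F_{k(i)}^\top\psi_i)_S+o_P(n^{-1/2}).$$

By the DKW inequality, $k(i)\ne\lceil KT_i\rceil$ for only an $o_P(1)$ fraction of the observations. Since $\mathrm E_T\psi_i=0$, replacing $k(i)$ by $\lceil KT_i\rceil$ changes the average by a centered term with conditional variance $o_P(1/n)$.

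Now take $a^\top=w^\top A_n\Sigma_{2I}^{-1/2}H_I$ for fixed $w$. The resulting summands are iid and centered, with variance $w^\top A_nA_n^\top w$ and a bounded moment of order greater than two. Lyapunov's theorem and the Cramér–Wold device prove (ii). □

**Proof of Theorem 2.3.** We use two testing bounds [19]. If $\mathcal M$ laws have pairwise Kullback–Leibler divergences at most $\mathcal K$, every test has maximal error at least $1-(\mathcal K+\log2)/\log\mathcal M$ (Fano). For two laws, the maximal error is at least $(1-\sqrt{\mathcal K/2})/2$.

Throughout, $\alpha=0$, and $Z$ and $\varepsilon$ are standard Gaussian and independent of each other and of $(X,U,T)$. Put

$$f(t)=\sin(4\pi t)1\{t\le1/2\},\qquad\phi(t)=(t-1/2)_+ .$$

Then $f\phi=0$, $\mathrm Ef(T)=\mathrm Ef^3(T)=0$ and $\mathrm Ef^2(T)=1/4$.

*Step 1: the term $\log p/n$.* Take $U=0$, $X|T\sim N(0,\{2+f(T)\}I)$ and $\beta^*=\mu\iota_j$, for $1\le j\le p$. These models belong to $\mathcal P$, and their pairwise divergences equal $2n\mu^2$. Fano's bound proves (i) when $\mu^2\le c\log p/n$. This also covers (i) for bounded $d$, so from now on $d$ is large.

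*Step 2: models that agree on a group of covariates.* Relabel the covariates and split $D=D_1\cup D_2$, where $D_1=\{1,\dots,d_1\}$, $d_1=\lfloor d/17\rfloor$ and $d_2=d-d_1$. For $u\in\mathbb R^{d_1}$ with $u_1=0$ and $\|u\|\le1/4$, put

$$\beta_u=\iota_1+u,\qquad\Theta_u=(I-\iota_1u^\top)(I-u\iota_1^\top).$$

The eigenvalues of $\Theta_u$ lie in $[9/16,25/16]$. Also $\Theta_u\beta_u=\iota_1$ and $\beta_u^\top\Theta_u\beta_u=1$.

Let $\beta^*$ be $\beta_u$ padded with zeros, and take

$$X_{D_1}|T\sim N(0,\Theta_u+\phi(T)\Xi),\qquad U_{D_1}\sim N(0,2I-\Theta_u).$$

Here $0\preceq\Xi\preceq2I$ is chosen so that $\Xi\beta_u$ and $\beta_u^\top\Xi\beta_u$ are constant over the hypotheses considered. We take $\Xi=0$ except in (iv). The law of $(T,W_{D_1},Y)$ then does not depend on $u$.

For $T\le1/2$, the covariance of $(W_{D_1},Y)$ is

$$\Sigma_0=\begin{pmatrix}2I&\iota_1\\\iota_1^\top&2\end{pmatrix},\qquad I\preceq\Sigma_0\preceq3I .$$

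Put $z=\Sigma_0^{-1/2}(W_{D_1}^\top,Y)^\top$ and $\boldsymbol M_u=(\Theta_u,\iota_1)\Sigma_0^{-1/2}$. Given $(T,z)$ with $T\le1/2$, we have $X_{D_1}\sim N(\boldsymbol M_uz,\boldsymbol C_u)$, where $\boldsymbol C_u=\Theta_u-\boldsymbol M_u\boldsymbol M_u^\top$.

*Step 3: completing the model.* Call a $d_2\times d_1$ matrix $\boldsymbol G$ *regular* if its singular values lie in $[1/2,3/2]$. For regular $\boldsymbol G$, set $U_{D_2}=0$ and

$$X_{D_2}=f(T)\boldsymbol GX_{D_1}+\varsigma,\qquad\varsigma|T\sim N\big(0,\{7+f(T)\}I-f^2(T)\boldsymbol G\boldsymbol C_u\boldsymbol G^\top\big).$$

Here $\varsigma$ is independent of the earlier variables given $T$, and its covariance is at least $2I$. The covariates outside $D$ are independent standard Gaussian and free of error. Conditions (C1), (C2) and (C3a) hold with fixed constants.

To check (C4), note that

$$4\,\mathrm E[f(T)\Omega(T)_{DD}]=\boldsymbol J:=\begin{pmatrix}0&\Theta_u\boldsymbol G^\top\\\boldsymbol G\Theta_u&I\end{pmatrix}.$$

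The eigenvalues of $\boldsymbol J$ are $1$ and $(1\pm\sqrt{1+4\sigma^2})/2$, where $\sigma\ge9/32$ runs over the singular values of $\boldsymbol G\Theta_u$. They are bounded away from zero. By the Cauchy–Schwarz inequality,

$$v^\top\Gamma v\ge\|\boldsymbol Jv_D\|^2/4\ge c\|Pv\|^2.$$

Also $v^\top\bar P\Sigma_1v=\|\bar Pv\|^2$. Thus the model lies in $\mathcal P$, and $\bar P\Sigma_U=0$ for every $u$.

*Step 4: mixing over $\boldsymbol G$.* By construction,

$$W_{D_2}\,|\,T,W_{D_1},Y\ \sim\ N\big(f(T)\boldsymbol G\boldsymbol M_uz,\ \{7+f(T)\}I\big). \tag{6.13}$$

Formula (6.13) defines a law for the observed data even when $\boldsymbol G$ is not regular. Give $\boldsymbol G$ iid $N(0,1/d_2)$ entries, and let $\mathbb P_u$ be the resulting mixture law of the sample.

The singular values of a standard Gaussian $d_2\times d_1$ matrix lie within $\sqrt{d_1}+x$ of $\sqrt{d_2}$ with probability at least $1-2e^{-x^2/2}$ [20, Corollary 5.35]. Since $d_2\ge16d_1$, $\boldsymbol G$ is regular with probability at least $1-2e^{-d_2/32}\ge11/12$. An error probability of $1/3$ under $\mathbb P_u$ therefore implies an error probability of at least $1/4$ under some model in $\mathcal P$.

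Under $\mathbb P_u$, condition on $(T_i,W_{i,D_1},Y_i)_{i\le n}$. The $d_2$ data columns indexed by $D_2$ are then iid $N(0,\mathcal V_u)$, where

$$(\mathcal V_u)_{ij}=\{7+f(T_i)\}1\{i=j\}+d_2^{-1}f(T_i)f(T_j)\,z_i^\top\boldsymbol M_u^\top\boldsymbol M_uz_j .$$

For $\mathcal V,\mathcal V'\succeq I$, the sum of the two divergences between $N(0,\mathcal V)$ and $N(0,\mathcal V')$ is

$$\tfrac12\mathrm{tr}\{\mathcal V^{-1}(\mathcal V-\mathcal V')\mathcal V'^{-1}(\mathcal V-\mathcal V')\}\le\tfrac12\|\mathcal V-\mathcal V'\|_F^2 .$$

The matrix $\Theta_u-\Theta_{u'}$ has rank at most two and norm at most $3\|u-u'\|$. Hence $\boldsymbol M_u^\top\boldsymbol M_u-\boldsymbol M_{u'}^\top\boldsymbol M_{u'}$ has rank at most four and norm at most $C\|u-u'\|$.

The $z_i$ with $f(T_i)\ne0$ are independent standard Gaussian vectors. So every entry of $\mathcal V_u-\mathcal V_{u'}$, including the diagonal entries, has second moment at most $C\|u-u'\|^2/d_2^2$. The conditioning variables have the same law for all $u$, and the chain rule gives

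$$\mathrm{KL}(\mathbb P_u,\mathbb P_{u'})\le\frac{Cn^2}{d}\|u-u'\|^2. \tag{6.14}$$

*Step 5: the hypotheses.* For (i), take $u=\mu\iota_j$, $2\le j\le d_1$. The supports are distinct. If $\mu^2\le cd\log d/n^2$, then (6.14) and Fano's bound give error at least $1/3$. Together with Step 1, and after halving $c$, this proves (i).

For (ii), put $k=s-1\le(d_1-1)/8$. By the sparse Varshamov–Gilbert bound [15, Lemma 4.10], there are at least $\exp\{ck\log(d/k)\}$ binary vectors of length $d_1-1$ with $k$ ones and pairwise Hamming distances at least $k/2$. Multiply them by $h$, where

$$h^2=\min\{1/(16k),\ c'd\log(d/k)/n^2\},$$

and use them as the last $d_1-1$ coordinates of $u$. The squared distances lie between $kh^2/2$ and $2kh^2$. For small $c'$, (6.14) and Fano's bound applied to the nearest-hypothesis test prove (ii).

For (iii), apply the two-point bound to $u=\iota_2/8$ and $u'=(1/8+h)\iota_2$, with $h=c'\min\{1,\sqrt d/n\}$. The two supports coincide.

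For (iv), take $u=\mu\iota_2$, $u'=\mu\iota_3$ and $\Xi=\iota_1\iota_1^\top+(\iota_2+\iota_3)(\iota_2+\iota_3)^\top$. Under both hypotheses, $\Xi\beta_u=\iota_1+\mu(\iota_2+\iota_3)$ and $\beta_u^\top\Xi\beta_u=1+\mu^2$, as Step 2 requires.

In each true submodel, $\Omega(t)_{SS}$ equals a constant matrix plus $\phi(t)I_2$. Its matrix $\Gamma$ is thus $\mathrm{Var}\{\phi(T)\}I_2$, and (C5) holds with $D_0=\emptyset$. The supports differ, so (6.14) and the two-point bound prove (iv). □
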